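# The Time–Memory Tradeoff of Large-Scale Multiway Clustering

Claude

*Autonomous unpublished manuscript*

Seeded clustering lowers the cost of fitting a tensor block model by labelling a few nodes first and classifying the others against them. We determine how far time and memory can be lowered together. For an order-$K$ tensor with dimension $n$ and signal-to-noise ratio $\lambda\ge n^{-1/2}\log n$, we give an algorithm that recovers all communities with $S$ bits of memory in time $\tilde O\big(n/\lambda+n/(\lambda^2S^{K-1})\big)$. We prove a matching lower bound for algorithms that make up to order $n/S$ passes, each over an adaptively chosen sequence of entries. A second lower bound allows unrestricted random access. It shows that the optimal time $n/\lambda$ requires memory of order $\lambda^{-1/(K-1)}$, the size of a seed. Both lower bounds are unconditional.

## 1. Introduction

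Multiway clustering partitions the indices of a data tensor along all modes at once. Its standard statistical model is the *tensor block model* (TBM) [2]. Han, Luo, Wang and Zhang [3] showed that a spectral initialization followed by Lloyd iterations recovers the communities exactly once the signal-to-noise ratio (SNR) is above order $n^{-K/2}$. Their method processes all $n^K$ entries.

Hu [1] proposed a cheaper scheme, LS-TBM. It clusters a random sub-tensor of side $m$ and then classifies the remaining nodes against this *seed*. The analysis requires $m^{K-1}\mathrm{SNR}\gtrsim\log n$, among other conditions, so a weaker signal calls for more time and more memory. These are sufficient conditions for one algorithm. They leave open whether a fast method must hold anything as large as a seed, and how much time is lost when it cannot.

We answer both questions. Write $\lambda$ for the SNR and define the *critical seed size*
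$$m_c=\lambda^{-1/(K-1)}.$$
Up to logarithmic factors, and in the range specified in Section 3, the optimal time $T$ with $S$ bits of memory is
$$T\approx\frac n\lambda\,\max\Big\{1,\Big(\frac{m_c}{S}\Big)^{K-1}\Big\}.\tag{1}$$

**Our contributions.**

1. We give an algorithm, *seed relay*, that attains (1) and reads no entry twice. It works with seeds far too small to classify a node directly (Theorem 3.1).
2. We prove that (1) is optimal among algorithms with at most $cn/S$ adaptive passes (Theorem 3.2). This is our main result. It holds even if the goal is only to beat random guessing.
3. We prove that the threshold $S\approx m_c$ persists for all algorithms, however they sample and re-read entries (Theorem 3.3).

| Method | Time | Memory | Time, memory for $K=3$, $\lambda=n^{-3/4}$ |
|---|---|---|---|
| Full TBM [3] | $n^{K+1}$ | $n^K$ | $n^4,\ n^3$ |
| LS-TBM [1] | $n\lambda^{-2+2/K}+\lambda^{-2-2/K}$ | $n\lambda^{-2+2/K}$ | $n^2,\ n^2$ |
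| Seed relay, $S\approx m_c$ | $n/\lambda$ | $m_c$ | $n^{7/4},\ n^{3/8}$ |
| Seed relay, $S<m_c$ | $n/(\lambda^2S^{K-1})$ | $S$ | e.g. $n^2,\ n^{1/4}$ |

Table 1: Costs up to logarithmic factors, in the range of Corollary 1. The first two rows use the counts in [1, Table 1 and Remark 1].

**Related work.** Three lines of work are relevant. The first concerns clustering with few reads or little memory. For pairwise data, Larsen, Mitzenmacher and Tsourakakis [4] label a seed by comparing rows and then extend it by voting. Yun, Lelarge and Proutiere [5] cluster a graph block by block in limited memory. Our algorithm builds on these ideas and on [1]. Space–time tradeoffs for clustering oracles on bounded-degree graphs appear in [6, 7]. The lower bound in [6] is for random-walk queries.

The second line concerns memory lower bounds for inference. Dudeja and Hsu [8] treat tensor PCA when many independent tensors arrive in a stream. Garg, Hastings, Pabbaraju and Sharan [9] treat planted structures in a stream of rows. Garg, He and Papakonstantinou [10] prove a memory–query tradeoff for correlation clustering with uniformly random queries. In these memory bounds the algorithm does not choose what it sees next, which is the freedom that seeded methods exploit. We know of no published memory lower bound for the TBM that allows this choice.

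The third line supplies our tools. We divide a computation into batches of outputs, following Borodin and Cook [11]. Their method grants unlimited memory inside a batch. We combine it with a recursive form of the second moment method for spiked tensors [12] to prove Theorem 3.3. The exponent $K-1$ in (1) requires using the memory bound inside a batch as well. For this we condition on an outcome and apply the chain rule, as in parallel repetition [13]. We then pass to a Markov process with the same marginals, a discrete version of Gyöngy's construction [14], and apply a level-$K$ inequality [15].

**Notation.** Let $[n]=\{1,\dots,n\}$. The order $K\ge3$ is fixed and $n$ is large. The letters $c,C$ denote positive constants that depend only on $K$ and on the fixed parameters $r,\alpha,\kappa,\gamma$ below. The symbol $\tilde O$ hides powers of $\log n$, and $\mathrm{KL}$ is relative entropy.

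## 2. Seed Relay Framework

We observe $\mathcal Y\in\mathbb R^{n\times\cdots\times n}$ with entries
$$\mathcal Y(i_1,\dots,i_K)=\mathcal C\big(z_1(i_1),\dots,z_K(i_K)\big)+\mathcal E(i_1,\dots,i_K).$$
The assignments $z_k:[n]\to[r_k]$ and the core $\mathcal C$ are unknown. The noise entries are independent and satisfy $\mathbb Ee^{t\mathcal E(i_1,\dots,i_K)}\le e^{t^2/2}$ for all real $t$.

**Assumption 1** (Balanced and separated communities). *Fix $r\ge2$, $\alpha\in(0,1/2)$ and $\kappa\ge1$. We have $2\le r_k\le r$, each community has at least $\alpha n$ nodes, and the entries of $\mathcal C$ lie in $[-\kappa,\kappa]$. In every mode, any two slices of $\mathcal C$ have squared Euclidean distance at least $\lambda\in(0,1]$.*

Thus $\lambda$ is a lower bound on the SNR of [1, 3]. The algorithm knows $\lambda$, $\{r_k\}$, $\alpha$ and $\kappa$. *Exact recovery* means recovering every $z_k$ up to a renaming of its communities.

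### 2.1. Seeded clustering with a small seed

Fix a mode $k$. A *fiber* is a choice of one index in each other mode, and its *type* is the tuple of communities of these indices. A *probe family of width $h$* consists of $G$ disjoint groups of fibers such that:

- each group has $h$ fibers, all of one type;
- each type occurs in at least $c_0G$ groups, where $c_0=(\alpha/2r)^{K-1}$.

The algorithm need not know the types. For a set $A$ of mode-$k$ nodes and a group $g$, let $\bar Y(A,g)$ be the average of $\mathcal Y$ over $A\times g$.

Suppose that a seed supplies two disjoint sets $A_a,A'_a$ of $u$ nodes from each community $a$. For a node $i$ outside the seed, define
$$Z_i(a,a')=\sum_g\Big[\bar Y(\{i\},g)-\frac{\bar Y(A_a,g)+\bar Y(A_{a'},g)}2\Big]\big[\bar Y(A'_a,g)-\bar Y(A'_{a'},g)\big].\tag{2}$$
The *relay test* gives $i$ the label $a$ for which $Z_i(a,a')>0$ for all $a'\ne a$. It gives an arbitrary label if there is no such $a$. A group can be forgotten as soon as it has been added to the sums.

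To obtain balanced node sets, put $\nu=\lceil C\log n\rceil$. In each mode, arrange the first $\nu\lfloor n/\nu\rfloor$ nodes in an array with $\nu$ rows, and rotate each row by an independent uniform shift. We call the resulting columns *cells*. We use two kinds of probe family.

- **Plain family** ($h=1$). Take $J$ cells in each other mode. Every fiber in their product is a group.
- **Anchored family** ($h=m^{K-2}$). Take $J$ cells in one other mode, called the free mode. In each of the remaining $K-2$ modes, hold $m$ labelled nodes per community, called *anchors*. A group is the product of one node from the $J$ cells with the anchors of one community in each anchor mode.

### 2.2. Seed generation

The first seed is a single cell. For distinct nodes $i,i',j,j'$ of this cell and a plain family, compute
$$\sum_g\big[\bar Y(\{i\},g)-\bar Y(\{i'\},g)\big]\big[\bar Y(\{j\},g)-\bar Y(\{j'\},g)\big].\tag{3}$$
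Place $i$ and $i'$ in different communities exactly when (3) exceeds $c_0G\lambda/2$ for some $j,j'$. Use arbitrary labels if these decisions are inconsistent. From then on, each newly labelled set serves as the next seed.

---

**Algorithm 1** Seed relay, with a power of two $m\le m_c$

**Sub-algorithm: a chain in mode $k$.** Take consecutive pieces $B_0,B_1,\dots$ of $1,2,4,\dots,m,m,\dots$ cells.

1. In round $0$, label $B_0$ by (3), with $J=\lceil\lambda^{-2/(K-1)}\rceil$.
2. In round $t\ge1$, let $u$ be the number of cells of $B_{t-1}$. Form $A_a,A'_a$ from the first $2u$ nodes of $B_{t-1}$ with label $a$. Label $B_t$ by the relay test, using
   - a plain family with $J=\lceil(\lambda^2u)^{-1/(K-1)}\rceil$ if $u<m$;
   - an anchored family with $J=\lceil1/(\lambda^2m^{2K-3})\rceil$ if $u=m$.

   Then discard the labels of $B_{t-1}$.

A *short chain* stops at its first piece of $m$ cells, so it needs no anchors. A *full chain* covers the whole mode, with leftover nodes added to its last piece.

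**Main procedure.** Split every mode into $4K^2$ equal *zones* of consecutive cells. Give each chain two private zones in every mode other than its own. A chain takes its fibers from its first zones in even rounds and from its second zones in odd rounds. For each $k\in[K]$:

3. In each of the $K-2$ anchor modes, run a short chain inside each of the two zones of the full chain of mode $k$. Keep the first $m$ nodes of each community in its last piece as anchors.
4. Run the full chain of mode $k$, writing out the labels as they are found.

If an earlier error leaves too few nodes with some label, write arbitrary labels for all remaining nodes and stop.

---

**Remark 1** (Source of the exponent $K-1$). Seeds of size $m$ in $K-1$ modes reveal the label of a free node only at signal strength $\lambda m^{K-1}\le1$. An entry joining that free node and the anchors to a new node therefore carries information of order $\lambda\cdot\lambda m^{K-1}$. Each new node needs about $1/(\lambda^2m^{K-1})$ such entries.

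## 3. Theoretical Guarantees

We use the standard model for time–space tradeoffs [11]. Random coins are free. Once they are fixed, an *algorithm with $S\ge1$ bits of memory* is a machine with at most $2^S$ states. In each state it does one of three things:

- it reads an entry determined by the state, and moves to a state that is any measurable function of the value;
- it writes the label of a node, and moves to a specified state;
- it halts.

The output is write-only. Each node is written once, in an order that may depend on the data. We write $T$ for the maximum number of reads. Our lower bounds charge nothing for computation, while our upper bound also counts arithmetic operations.

A *pass* is a stretch of consecutive reads in which no entry occurs twice. An algorithm makes at most $P$ passes if its reads can always be split into $P$ such stretches. The entries in a pass and their order may be chosen adaptively.

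### 3.1. Accuracy and cost of seed relay

**Theorem 3.1** (Upper bound). *Suppose that Assumption 1 holds. Let $m\le m_c$ be a power of two with*
$$n\ge C\log n\cdot\max\Big\{\lambda^{-2/(K-1)},\ \frac1{\lambda^2m^{2K-3}}\Big\}.\tag{4}$$
*Then Algorithm 1 achieves exact recovery with probability at least $1-1/n$. It makes one pass, uses $\tilde O(m)$ bits of memory, and runs in time*
$$\tilde O\Big(\frac n{\lambda^2m^{K-1}}+\frac1{\lambda^2}\Big).$$

Condition (4) holds for every $m$ when $n\lambda^2\ge C\log n$. The first term of the running time dominates whenever $\lambda\ge1/n$.

### 3.2. Lower bounds

The lower bounds use the *parity model*. Draw $x=(x_1,\dots,x_K)$ uniformly from $(\{\pm1\}^n)^K$. For $e=(i_1,\dots,i_K)$, let
$$x_e=\prod_kx_k(i_k),\qquad\mathcal Y(e)=\sqrt\lambda\,x_e+\mathcal E(e),$$
with standard Gaussian noise. This model satisfies Assumption 1 with probability $1-o(1)$.

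Fix $\gamma\in(0,1/4]$. We say that an algorithm *has advantage $\gamma$* if its mode-1 output $\hat x\in\{\pm1\}^n$ satisfies $\mathbb E|\langle\hat x,x_1\rangle|\ge4\gamma n$. Equivalently, its expected misclassification rate is at most $1/2-2\gamma$.

**Theorem 3.2** (Matching lower bound). *In the parity model, every algorithm with advantage $\gamma$, $S$ bits of memory and at most $cn/S$ passes satisfies*
$$T\ge c\Big(\frac n\lambda+\frac n{\lambda^2S^{K-1}\log^{K+1}n}\Big).$$

**Theorem 3.3** (Unrestricted random access). *In the parity model, every algorithm with advantage $\gamma$ satisfies $T\ge cn/\lambda$. If it has $S\le\min\{m_c,cn\}$ bits of memory, then*
$$T\ge c\,\frac n\lambda\cdot\frac{m_c}S\cdot2^{-4\sqrt{\log_2(m_c/S)}}.$$

Both theorems also apply to the binary tensor $\operatorname{sign}(\mathcal Y)$, since an algorithm may take the sign of each entry it reads.

### 3.3. Overall tradeoff

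Call an algorithm *successful* if it achieves exact recovery with probability at least $2/3$ in every model that satisfies Assumption 1.

**Corollary 1** (Optimal exponents). *Let $\lambda=n^{-\beta}$ and $S=n^s$, with fixed $\beta,s\in(0,1)$.*

*(a) Suppose that $s>(2\beta-1)/(2K-3)$, which is automatic for $\beta\le1/2$. The least time of a successful algorithm with at most $cn/S$ passes is*
$$n^{\,1+\beta+\max\{0,\ \beta-(K-1)s\}+o(1)}.$$
*One pass suffices to attain it.*

*(b) With no restriction on passes, a successful algorithm with the optimal time $n^{1+\beta+o(1)}$ exists if and only if $s\ge\beta/(K-1)$.*

**Remark 2** (Seed size, memory and SNR). By part (b), the condition $m^{K-1}\mathrm{SNR}\gtrsim1$ behind the phase transition in [1] constrains every time-optimal method, with $m$ read as bits of memory. The other condition in [1], $m^{K/2}\mathrm{SNR}\gtrsim1$, imposes no such constraint.

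**Remark 3** (Relation to the computational gap). The statistical threshold of [3] corresponds to a sub-tensor of side about $m_c$, which has $\lambda^{-K/(K-1)}$ entries. Lemma 4 below shows that a pass with memory $S$ needs about $1/(\lambda^2S^{K-2})$ entries to produce $CS$ labels. This is larger by the factor $(m_c/S)^{K-2}$. Up to logarithms, it is also the number of entries at which level $S$ of the Kikuchi hierarchy solves even-order tensor PCA [16]. That hierarchy is conjectured to be optimal for time roughly exponential in $S$. Lemma 4 proves the same bound unconditionally for one adaptive pass with memory $S$.

## 4. Conclusion

Multiway clustering has a critical memory size, $m_c=\lambda^{-1/(K-1)}$. Above it, time $\tilde O(n/\lambda)$ is achievable for $\lambda\ge n^{-1+\varepsilon}$. Below it, every algorithm slows down. With up to $cn/S$ passes, the slowdown is $(m_c/S)^{K-1}$ up to logarithms, in the range of Corollary 1.

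Our lower bounds are worst-case over core tensors, and three cases remain open.

- With unlimited re-reading and $S\ll m_c$, we only place the slowdown between $(m_c/S)^{1-o(1)}$ and $(m_c/S)^{K-1}$.
- For $\lambda<n^{-1/2}$, the smallest memories violate (4), and we have no matching algorithm for them.
- For $\lambda<1/n$, we do not show that the start-up cost $\lambda^{-2}$ is necessary.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 3.1

We use Bernstein's inequality [17, Theorem 2.8.1]. If $X_1,\dots,X_G$ are independent and centered, with sub-exponential norms at most $v$, then
$$\mathbb P\Big(\Big|\sum_gX_g\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{Gv^2},\frac tv\Big\}\Big).$$

**Cells and zones.** A cell contains one independent uniform node from each row of the array. Its expected number of nodes from a given community is at least $(\alpha n-\nu)\nu/n\ge3\alpha\nu/4$. By Hoeffding's inequality, this number is at least $\alpha\nu/2\ge2$ except with probability $e^{-\alpha^2\nu/8}$. Condition on shifts for which this holds for all cells and communities. Then both constructions of Section 2.1 give probe families, provided that the anchors are correct. Also, a piece of $u$ cells has at least $2u$ nodes in each community.

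There are $K+2K(K-2)\le2K^2$ chains, so there are enough zones. By (4), each zone has at least $2m$ cells and at least $J$ cells for every $J$ used.

Until the first error, all node sets used are determined by the shifts and the true assignments. It therefore suffices to bound the error probability of each test for fixed sets.

**The first seed.** The mean of (3) is zero if $z_k(i)=z_k(i')$. Otherwise it is at least $c_0G\lambda$ for $j,j'$ in the communities of $i,i'$ respectively, and such $j,j'$ exist. The summands are independent with bounded sub-exponential norms, and $G\ge\nu/\lambda^2$. Hence a deviation of $c_0G\lambda/4$ has probability at most $2e^{-c\nu}$.

**The relay test.** Every relay round satisfies
$$\lambda hu\le1,\qquad G\ge\frac\nu{\lambda^2h^2u}.\tag{5}$$
Let $z_k(i)=a\ne a'$. Let $d_g$ be the difference between the core entries of $a$ and $a'$ at the type of $g$, and put $V=\sum_gd_g^2\ge c_0G\lambda$.

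The two factors in (2) equal $d_g/2+\xi_g$ and $d_g+\zeta_g$. The variables $\xi_g,\zeta_g$ are all independent and centered, with sub-Gaussian variance proxies at most $2/h$ and $2/(uh)$. Thus
$$Z_i(a,a')=\frac V2+\sum_gd_g\Big(\xi_g+\frac{\zeta_g}2\Big)+\sum_g\xi_g\zeta_g.$$
The first sum has variance proxy at most $3V/h$. The terms of the second have sub-exponential norms at most $C/(h\sqrt u)$. By (5),
$$\mathbb P\Big(Z_i(a,a')\le\frac V4\Big)\le3\exp\Big(-c\min\Big\{Vh,\frac{V^2h^2u}G\Big\}\Big)\le3e^{-c\nu}.$$
There are $O(n)$ cells and tests. The total failure probability is at most $1/(2n)$ when the constant in $\nu$ is large.

**One pass.** Take two chains, in modes $k$ and $k'$. Since $K\ge3$, some mode differs from both. The chains use disjoint zones in that mode, so they share no entry. Within a chain, two rounds share mode-$k$ nodes only if they are consecutive, and consecutive rounds use different zones. Within a round, we process the groups one at a time and read each entry once.

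**Cost.** A round takes $\tilde O(Ghu)$ operations, with $u=1$ in round $0$. This is $\tilde O(\lambda^{-2})$ for each of the $O(\log n)$ plain rounds. It is $\tilde O(\lambda^{-2}m^{-(K-2)})$ for each of the $O(n/m)$ anchored rounds.

The memory holds the shifts, the anchors, two pieces and their running sums, which is $\tilde O(m)$ numbers. With probability at least $1-1/(2n)$, all entries have absolute value at most $\log n$. All tests above have margin at least $c_0\lambda/4$, and $\lambda\ge n^{-K}$. Hence $O(\log n)$ bits per number suffice. ∎

### A.2. Useful lemmas for the lower bounds

**Lemma 1** (Tail of a degree-$K$ form). *If $f(x)=\sum_ec_ex_e$ with $\sum_ec_e^2\le1$, and $x$ is uniform, then $\mathbb E\exp(|f(x)|^{2/K}/12)\le2$.*

*Proof.* Bonami's inequality [15, Theorem 9.21] gives $\|f\|_p\le(p-1)^{K/2}$ for $p\ge2$. So $\mathbb E|f|^{2j/K}\le\|f\|_{2j}^{2j/K}\le(2j)^j$ for $j\ge1$. Since $j!\ge(j/e)^j$, the exponential series is at most $\sum_{j\ge0}(e/6)^j\le2$. ∎

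Let $\mathbb P_0$ be the law under which all entries are independent $N(0,1)$. Suppose that an adaptive procedure reads the set of entries $E$. Under a mean tensor $\theta$, its transcript has density
$$\Lambda_\theta=\exp\sum_{e\in E}\big(\theta_e\mathcal Y(e)-\theta_e^2/2\big)$$
with respect to $\mathbb P_0$. These densities satisfy
$$\Lambda_\theta\Lambda_{\theta'}=\Lambda_{\theta+\theta'}\exp\sum_{e\in E}\theta_e\theta'_e.\tag{6}$$
We write $\Lambda_x$ when $\theta_e=\sqrt\lambda x_e$. If $|E|\le Q$, then (6) gives $\mathbb E_0\Lambda_x^2\le e^{\lambda Q}$.

**Lemma 2** (Reading cost). *Advantage $\gamma$ requires $T\ge cn/\lambda$.*

*Proof.* The event $|\langle\hat x,x_1\rangle|\ge\gamma n$ has probability at least $3\gamma$. If the data follow $\mathbb P_0$ independently of $x$, it has probability at most $2e^{-\gamma^2n/2}$. Cauchy–Schwarz gives $9\gamma^2\le2e^{\lambda T-\gamma^2n/2}$. ∎

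Split the mode-1 writes into consecutive *batches* of $b$ nodes, leaving fewer than $b$ at the end. A batch with node set $B$ is *accurate* if $|\sum_{i\in B}\hat x(i)x_1(i)|\ge\gamma b$. Its reads are those made after the previous batch is complete and before its own last write. Each proof below declares a batch *quick* or *slow* according to its reads.

**Lemma 3** (Batching, after [11]). *Let $b\le\gamma n$. Suppose that, for all coins and every state $v$, the machine started at $v$ produces a quick and accurate first batch with probability at most $\gamma2^{-S}$. Then an algorithm with advantage $\gamma$ has at least $\gamma n/b$ slow batches in expectation.*

*Proof.* Each batch is the first batch of the run from some state on the same tensor. By a union bound over states, it is quick and accurate with probability at most $\gamma$. Inaccurate batches contribute at most $\gamma n$ to $|\langle\hat x,x_1\rangle|$, and so do the leftover nodes. Quick and accurate batches contribute at most $\gamma n$ in expectation. Hence $4\gamma n\le3\gamma n+b\,\mathbb E[\#\text{slow batches}]$. ∎

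### A.3. Proof of Theorem 3.2

For a small constant $c_1>0$, put
$$q=\lfloor b/\lambda\rfloor,\qquad L=\Big\lfloor\frac{c_1}{\lambda b^{K-1}\log^{K+1}n}\Big\rfloor.$$
Call a batch quick if it makes at most $Lq$ reads and repeats no entry.

**Lemma 4** (A short pass cannot label a batch). *Let $S\le b\le n$. A deterministic machine with at most $2^S$ states, started at any state, produces a quick and accurate first batch with probability at most $3e^{-\gamma^2b/4}$.*

To deduce the theorem, take $b=\lceil CS\rceil$ so large that $3e^{-\gamma^2b/4}\le\gamma2^{-S}$. Choose the constant $c$ in the theorem so that the number of passes is at most $\gamma n/(2b)$. In particular $b\le\gamma n$.

If $L=0$, the second term of the claimed bound is $O(n/\lambda)$, and Lemma 2 suffices. Suppose that $L\ge1$. A slow batch either makes more than $Lq$ reads or contains a boundary between passes. By Lemma 3,
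$$\frac{\gamma n}b\le\frac T{Lq}+\frac{\gamma n}{2b}.$$
Hence $T\ge\gamma nLq/(2b)\ge cn/(\lambda^2S^{K-1}\log^{K+1}n)$. Together with Lemma 2, this proves Theorem 3.2. ∎

*Proof of Lemma 4.* Let every read of $e$ return an independent $N(\sqrt\lambda x_e,1)$ answer, even if $e$ was read before. This does not change the probability in question, because a quick batch repeats no entry. Call this law $\mathbb P$. Stop the run after $b$ mode-1 writes, or when it is about to exceed $Lq$ reads, or when it will neither read nor make a mode-1 write again. Terms indexed by reads after the stop are zero.

Let $\varphi$ be the average of the densities of $N(\sqrt\lambda,1)$ and $N(-\sqrt\lambda,1)$. These two densities equal $(1\pm\tanh(\sqrt\lambda y))\varphi(y)$.

**Step 1: reduction to one output.** An *output* $o$ is a list of $b$ distinct mode-1 nodes with a sign for each. There are at most $(2n)^b$ outputs. Let $B$ be the node set of $o$, and let $\mathcal A_o$ be the event that the run writes $o$ and repeats no entry. For $\sigma\in\{\pm1\}^B$, put
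$$p(o,\sigma)=\mathbb P(\mathcal A_o\mid x_1|_B=\sigma).$$
Let $p_0(o)$ be the probability that the run writes $o$ when all answers are independent with density $\varphi$. Then $\sum_op_0(o)\le1$. We claim that
$$p(o,\sigma)\ge(4n)^{-b}\quad\Longrightarrow\quad p(o,\sigma)\le e^{\gamma^2b/4}p_0(o).\tag{7}$$
For each $o$, at most a fraction $2e^{-\gamma^2b/2}$ of the vectors $\sigma$ make it accurate. Given (7), the probability in the lemma is therefore at most
$$\sum_o\Big(2e^{-\gamma^2b/2}e^{\gamma^2b/4}p_0(o)+(4n)^{-b}\Big)\le2e^{-\gamma^2b/4}+2^{-b}\le3e^{-\gamma^2b/4}.$$

To prove (7), fix $o$ and $\sigma$ with $D:=\log(1/p(o,\sigma))\le b\log(4n)$. Let $\tilde{\mathbb P}$ be $\mathbb P$ conditioned on $\mathcal A_o$ and on $x_1|_B=\sigma$.

**Step 2: windows.** Divide the reads into $L$ windows of length $q$. The *record* at any moment is the state together with the list of mode-1 writes so far. It takes $N\le2^{S+1}(2n)^b$ values.

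Let $F_t$ consist of the record at the start of the window containing read $t$, and of the earlier answers in that window. The entry $e_t$ read at time $t$ is a function of $F_t$. Moreover, $F_{t+1}$ is a function of $F_t$ and the answer $y_t$.

Let $p_t$ be the conditional density of $y_t$ given $F_t$ under $\tilde{\mathbb P}$. Define
$$\mu_t=\tilde{\mathbb E}[x_{e_t}\mid F_t],\qquad\pi_t(y)=\big(1+\mu_t\tanh(\sqrt\lambda y)\big)\varphi(y).$$
The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P(\cdot\mid x_1|_B=\sigma)$ equals $D$. By the chain rule,
$$\sum_t\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde{\mathbb P}(y_t\in\cdot\mid x,y_{<t})\,\big\|\,N(\sqrt\lambda x_{e_t},1)\big)\le D.$$
Averaging the two arguments conditionally on $F_t$ gives $p_t$ and $\pi_t$. Joint convexity of relative entropy therefore yields
$$\sum_t\tilde{\mathbb E}\,\mathrm{KL}(p_t\|\pi_t)\le D.\tag{8}$$

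**Step 3: little can be predicted in a window.** We show that for every window $I$,
$$\sum_{t\in I}\tilde{\mathbb E}\mu_t^2\le C(b\log n)^K.\tag{9}$$
Let $U$ consist of the record at the start of $I$ and all answers in $I$. Put $\mu_U(e)=\tilde{\mathbb E}[x_e\mid U]$. For $t\in I$, $F_t$ is a function of $U$, so $\mu_t=\tilde{\mathbb E}[\mu_U(e_t)\mid F_t]$.

Let $f_U(x)$ be $\sum_e\mu_U(e)x_e$ scaled so that its squared coefficients sum to one, or zero if all coefficients vanish. The entries $e_t$ are distinct $\tilde{\mathbb P}$-almost surely. Two applications of Jensen's inequality give
$$\sum_{t\in I}\tilde{\mathbb E}\mu_t^2\le\tilde{\mathbb E}\sum_e\mu_U(e)^2=\tilde{\mathbb E}\big(\tilde{\mathbb E}[f_U(x)\mid U]\big)^2\le\tilde{\mathbb E}f_U(x)^2.$$

Let $\mathbb Q$ be the law of $(x,U)$ under which $x$ is uniform, the record is uniform, and the answers are $N(0,1)$, all independently. Under $\mathbb P$, the pair $(x,U)$ has density at most $N\Lambda_x$ with respect to $\mathbb Q$, where $\Lambda_x$ is formed from the answers in $I$. Conditioning multiplies this bound by at most $2^b(4n)^b$. Since $\mathbb E_{\mathbb Q}\Lambda_x^2\le e^{\lambda q}\le e^b$, the density under $\tilde{\mathbb P}$ has $L^2(\mathbb Q)$ norm at most $e^{Cb\log n}$.

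Under $\mathbb Q$, $x$ is independent of $f_U$. Cauchy–Schwarz and Lemma 1 give
$$\tilde{\mathbb E}\exp\big(|f_U(x)|^{2/K}/24\big)\le e^{Cb\log n}.$$
Thus $|f_U(x)|^{2/K}$ exceeds $24(Cb\log n+u)$ with probability at most $e^{-u}$ for every $u\ge0$. Integrating this tail proves (9).

**Step 4: producing the same output without the signal.** Run the machine with each answer $y_t$ drawn from $p_t(\cdot\mid F_t)$. By induction on $t$, the pair $(F_t,y_t)$ has the same law as under $\tilde{\mathbb P}$. The final record therefore has the same law too, so this run writes $o$ almost surely. Compare it with the run whose answers are independent with density $\varphi$. Data processing and the chain rule give
$$\log\frac1{p_0(o)}\le\sum_t\tilde{\mathbb E}\,\mathrm{KL}(p_t\|\varphi).\tag{10}$$

Let $\eta\in(0,1]$ and $a=1+1/\eta$. The inequality $\mathbb E_pg\le\mathrm{KL}(p\|\pi)+\log\mathbb E_\pi e^g$, applied to $g=\eta^{-1}\log(\pi_t/\varphi)$, gives
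$$\mathrm{KL}(p_t\|\varphi)=\mathrm{KL}(p_t\|\pi_t)+\mathbb E_{p_t}\log\frac{\pi_t}\varphi\le(1+\eta)\mathrm{KL}(p_t\|\pi_t)+\eta\log\mathbb E_\varphi\Big(\frac{\pi_t}\varphi\Big)^a.$$
Using $1+u\le e^u$, the symmetry of $\varphi$, and $|\tanh u|\le|u|$, we get
$$\mathbb E_\varphi\Big(\frac{\pi_t}\varphi\Big)^a\le\mathbb E_\varphi\cosh(a\mu_t\sqrt\lambda\,y)=\cosh(a\mu_t\lambda)\,e^{a^2\mu_t^2\lambda/2}\le e^{a^2\mu_t^2\lambda}.$$
Since $\eta a^2\le4/\eta$, combining (8), (9) and (10) yields
$$\log\frac1{p_0(o)}\le D+\eta D+\frac{4\lambda}\eta\,CL(b\log n)^K.$$
Take $\eta=\gamma^2/(8\log(4n))$. Then $\eta D\le\gamma^2b/8$. The last term is also at most $\gamma^2b/8$ when $c_1$ is small. This proves (7). ∎

### A.4. Proof of Theorem 3.3

The first assertion is Lemma 2. For the second, we allow unlimited memory inside a batch.

Fix $Q>0$ and put $\tau=Q^{-(K-1)/K}/12$. Define
$$\psi(\lambda)=\sup\ \log\mathbb E_0\big(\mathbb E_x\Lambda_x\big)^2,$$
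where the supremum is over all randomized adaptive procedures that read at most $Q$ distinct entries. Here $\lambda$ may be any positive number.

**Lemma 5** (Second moment under adaptive sampling). *If $j\ge1$ is an integer and $4^j\lambda\le\tau$, then $\psi(\lambda)\le1+2^{j-j^2}\lambda Q$.*

*Proof.* Write an independent copy of $x$ as the coordinatewise product $xw$, with $w$ uniform. By (6),
$$\mathbb E_x[\Lambda_x\Lambda_{xw}]=M_w\,e^{\lambda W},\qquad W=\sum_{e\in E}w_e,\tag{11}$$
where $M_w=\mathbb E_x\Lambda_\theta$ with $\theta_e=\sqrt\lambda\,x_e(1+w_e)$.

For fixed $w$, consider the procedure that simulates the given one as follows. It reads $e$ when $w_e=1$, and it generates its own $N(0,1)$ answer when $w_e=-1$. Its averaged likelihood ratio at signal level $4\lambda$ is $M_w$. Hence
$$\mathbb E_0M_w=1,\qquad\mathbb E_0M_w^2\le e^{\psi(4\lambda)}.\tag{12}$$

Under $\mathbb P_0$, the set $E$ is independent of $w$. Since $|W|\le Q$, we have $|W|\le Q^{(K-1)/K}|W/\sqrt Q|^{2/K}$. Lemma 1 then gives
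$$\mathbb E_0\mathbb E_w\,e^{\tau|W|}\le2.\tag{13}$$

Put $\delta=\lambda/\tau\le1/4$, and write $M_we^{\lambda W}=M_w^{1-2\delta}(M_w^2)^\delta(e^{\tau W})^\delta$. Hölder's inequality with (12) and (13) gives
$$\psi(\lambda)\le\frac\lambda\tau\big(\psi(4\lambda)+\log2\big).$$
Apply this at $\lambda,4\lambda,\dots,4^{j-1}\lambda$. The successive multipliers are at most $4^{-j},\dots,4^{-1}$, so their product is at most $2^{-j(j+1)}$. The $\log2$ terms sum to at most $1$. Finally, $\psi(4^j\lambda)\le4^j\lambda Q$ by (11) and $W\le Q$. ∎

We now prove the theorem. Choose
$$j=1+\Big\lceil\sqrt{\log_2(m_c/S)}\Big\rceil,\qquad Q=(48\cdot4^j)^{-2}\,\frac{m_c}\lambda.$$
Because $(m_c/\lambda)^{(K-1)/K}=1/\lambda$, we have $4^j\cdot4\lambda\le\tau$. Also $2^{j-j^2}\le S/m_c$ and $4\lambda Q\le m_c$. Lemma 5 at level $4\lambda$ gives $\psi(4\lambda)\le1+S\le2S$.

Call a batch quick if it makes at most $Q$ reads. Start the machine at a fixed state. Stop it when its first batch is complete or when it is about to exceed $Q$ reads. Put
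$$H=\mathbb E_x\big[\Lambda_x\mathbf 1\{\text{the batch is accurate for }x\}\big],$$
with $H=0$ if no batch of $b$ distinct nodes is produced. The probability of a quick and accurate batch is $\mathbb E_0H$.

Fix a transcript with $H>0$, node set $B$ and signs $\hat x$. Draw $x,x'$ independently from the law with density $\Lambda_x\mathbf 1\{\text{accurate}\}/H$. Let $\sigma,\sigma'$ be the restrictions of $x_1,x'_1$ to $B$, each multiplied by the sign of its inner product with $\hat x$. Then
$$\mathbb E\langle\sigma,\sigma'\rangle=\|\mathbb E\sigma\|^2\ge\langle\hat x,\mathbb E\sigma\rangle^2/b\ge\gamma^2b.$$
As $\langle\sigma,\sigma'\rangle\le b$, this inner product is at least $\gamma^2b/2$ with probability at least $\gamma^2/2$. By (11),
$$H^2\le\frac2{\gamma^2}\,\mathbb E_w\Big[M_w\,e^{\lambda W}\,\mathbf 1\Big\{\Big|\sum_{i\in B}w_1(i)\Big|\ge\frac{\gamma^2b}2\Big\}\Big].$$
Under $\mathbb P_0$, the set $B$ is independent of $w$. So the indicator has mean at most $2e^{-\gamma^4b/8}$. Apply Hölder's inequality with exponents $2,4,4$, together with (12), (13) and $4\lambda\le\tau$. This gives
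$$\mathbb E_0H\le(\mathbb E_0H^2)^{1/2}\le\frac2\gamma\exp\Big(\frac S2-\frac{\gamma^4b}{64}\Big).$$

For $b=\lceil CS\rceil$, the right side is at most $\gamma2^{-S}$. Also $b\le\gamma n$, because $S\le cn$. There are at most $T/Q$ slow batches, so Lemma 3 gives $T\ge\gamma nQ/b$. The theorem follows from $16^j\le256\cdot2^{4\sqrt{\log_2(m_c/S)}}$. ∎

### A.5. Proof of Corollary 1

A successful algorithm recovers the parity model with probability at least $2/3-o(1)$, so it has advantage $1/8$. Theorem 3.2 gives the lower bound in (a). If $s<\beta/(K-1)$, Theorem 3.3 gives $T\ge n^{1+\beta+\beta/(K-1)-s-o(1)}$, which proves necessity in (b).

For the upper bounds, let $m$ be the largest power of two not exceeding $\min\{m_c,S/\log^Cn\}$. Since $\beta<1$ and $K\ge3$, we have
$$\frac{2\beta}{K-1}<1\qquad\text{and}\qquad\frac\beta{K-1}>\frac{2\beta-1}{2K-3}.$$
Hence (4) holds under the hypothesis of (a), and in particular when $s\ge\beta/(K-1)$. Finally $\lambda^{-2}\le n/\lambda$, so Theorem 3.1 gives the stated times. ∎
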